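# Clip-Low and Clip-High Can Replace the Reward in Reinforcement Learning of Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two clipping thresholds of PPO and GRPO move the entropy of a language model even when the rewards are pure noise, and they are now scheduled during training for this purpose. We ask what else such a schedule can control. We study small-step GRPO with random rewards and two updates per rollout, with both thresholds confined to an arbitrarily narrow range. For tabular softmax policies we determine the reachable set exactly: from almost every initialization, it consists of all policies that preserve the initial ranking of the tokens at every state. Parameter sharing removes even this restriction. For a smooth network with nondegenerate hidden states and a generically preconditioned readout, a clipping schedule fixed in advance reproduces the training trajectory of any reward function. We also compute the best accuracy that clipping can produce in the tabular model, and show that it can erase the tail of every token distribution while every entropy stays constant.

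## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) usually optimizes a clipped objective (Schulman et al., 2017; Shao et al., 2024). The clip was introduced as a safeguard, but it also biases the update. Park et al. (2025) isolate this bias using random rewards. For heavy-headed policies they show that the lower clip raises entropy and the upper clip lowers it, and they propose the thresholds as a means of entropy control.

Several methods now vary the thresholds during training and judge the effect by the entropy curve. A policy, however, has far more coordinates than its entropy. This suggests a question: *Which policies can be reached by turning the two clipping thresholds and nothing else?* One would expect very few, because every token of every prompt sees the same two numbers.

**Contribution.** We show that the two thresholds can do the work of an arbitrary reward. Each token's importance ratio fluctuates on its own scales, so each token responds differently to a change of threshold. Alternating between settings combines these responses into any desired token-level reward. We prove three main results.

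- For tabular policy gradient and natural policy gradient, the ranking of the tokens at each state is preserved, and nothing else is (Theorem 2.4).
- For a network with a generic readout preconditioner, a schedule reproduces the parameter trajectory of policy gradient on any true reward (Theorem 2.5).
- For generic overparameterized log-linear policies under plain gradient steps, a schedule can follow any path of policies (Corollary 2.6).

The schedule depends on the model and the target, so it supplies the information that the rewards lack. What we prove is that two global thresholds suffice to transmit this information.

### 1.1 Related works

**Random rewards and clipping.** Shao et al. (2025) compute the expected clipped gradient under random rewards and attribute its effect to the amplification of likely behaviors. Park et al. (2025), the closest earlier work, separate the two clips and determine their one-step effects on entropy. P. Chen et al. (2026) argue that the bias changes entropy but provides no meaningful learning signal. Mao et al. (2026) use random-reward training to probe a model's capabilities. Our drift formula builds on the calculations of Shao et al. and Park et al. To our knowledge, the policies reachable by varying the thresholds have not been characterized before.

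**Scheduling the thresholds.** DAPO decouples the two thresholds (Yu et al., 2025), and BAPO and ADAPO adjust them online (Xi et al., 2025; Petrenko et al., 2026). K. Chen et al. (2026) schedule thresholds that also depend on the token's probability. Our thresholds are the same for all tokens.

**Training as a control problem.** Li et al. (2017) treat the learning rate as a control variable, and Shumailov et al. (2021) steer a model by reordering its data. Steering many different units with one shared input is the idea of ensemble control (Li and Khaneja, 2009). We also use three classical tools: the ODE method (Kushner and Yin, 2003), rapid switching between controls (Warga, 1972), and identifiability of Gaussian mixtures (Teicher, 1963).

### 1.2 Notation and preliminaries

Prompts $x$ are drawn from a finite set, each with positive probability. A response $y$ has $T$ tokens from the vocabulary $\{1,\dots,V\}$. The states are the prefixes $s=(x,y_{<t})$ with $1\le t\le T$. Let $\mathcal J$ be the set of pairs $j=(s,a)$ of a state and a token.

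The policy $\pi_\theta$ is a softmax whose logits are $C^\infty$ functions of $\theta\in\mathbb R^D$. Let $d(s)$ be the probability of visiting $s$, and put
$$\rho_j=d(s)\,\pi_\theta(a\mid s),\qquad \psi_j=\nabla_\theta\log\pi_\theta(a\mid s).$$
Write $\psi(x,y)$ for the sum of the scores $\psi_j$ along a response, and $\mathcal H(\pi\mid s)$ for the entropy at $s$.

**Policy gradient.** Let $P(\theta)$ be a smooth positive definite preconditioner. A *token reward* $u\in\mathbb R^{\mathcal J}$ defines the update direction
$$G(\theta,u)=P(\theta)\sum_{j}\rho_j u_j\psi_j .$$
If $u_j$ is the expected true reward of a response passing through $j$, this is the usual policy gradient. Supervised fine-tuning and entropy bonuses also have this form. The map $G(\theta,\cdot)$ vanishes on the space $\mathcal C$ of token rewards that depend only on the state.

In the *tabular* model the parameters are the logits. There $P=I$ gives policy gradient (PG). The choice $P=\operatorname{diag}(1/\pi_\theta(a\mid s))$ gives natural policy gradient (NPG), up to a shift of the logits that does not affect the policy. These are the two algorithms analyzed by Park et al.

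**GRPO.** A minibatch has $B\ge1$ independent groups. Each group has one prompt and $K\ge2$ responses sampled from $\pi_{\rm old}$. The advantage $A_i$ is the reward of response $i$ minus its group mean. With $r_j=\pi_\theta(a\mid s)/\pi_{\rm old}(a\mid s)$, the objective is
$$\hat J(\theta)=\frac1{BK}\sum_{i}\ \sum_{j\text{ along response }i}\min\Big(r_jA_i,\ \operatorname{clip}(r_j,1-\varepsilon_{\rm low},1+\varepsilon_{\rm high})A_i\Big).$$

## 2 Theoretical analysis of clipping schedules

We first express clipping as a token reward. We then determine which rewards a schedule can synthesize and where they can take the policy.

### 2.1 Setup for the theoretical analysis

Round $n$ sets $\pi_{\rm old}=\pi_{\theta^n}$ and draws two independent minibatches. It takes one step $\theta\leftarrow\theta+\eta P(\theta)\nabla\hat J(\theta)$ on each, producing $\theta^{n+1}$. The first step is never clipped. It creates the importance ratios that may be clipped in the second.

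All rewards are independent $\mathcal N(0,1)$ variables, independent of the prompts and responses. Appendix E treats Bernoulli rewards.

The ratios differ from one by order $\eta$, so fixed thresholds disappear from the small-step limit (cf. Rad et al., 2026). To keep a nonvanishing fraction of tokens clipped, we set
$$\varepsilon_{\rm low}=\eta c_{\rm low},\qquad \varepsilon_{\rm high}=\eta c_{\rm high},\qquad c_{\rm low},c_{\rm high}\in I.$$
Here $I\subset(0,\infty)$ is any compact interval of positive length. For instance, all the thresholds ever used may lie within one percent of each other.

A *rule* chooses $(c_{\rm low},c_{\rm high})$ before each round as a function of the past. A *schedule* of duration $\tau$ is a step function $[0,\tau]\to I^2$, whose value at time $\eta n$ is used in round $n$. A schedule never observes the run.

A continuous path $\gamma$ on $[0,1]$ starting at $\theta^0$ *can be followed* if, for every $\delta>0$, some schedule satisfies
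$$\lim_{\eta\to0}\ \mathbb P\Big(\max_{n\le\tau/\eta}\|\theta^n-\gamma(\eta n/\tau)\|\le\delta\Big)=1 .$$
For a path of policies, replace $\theta^n$ by $\pi_{\theta^n}$. A policy is *reachable* if it is the endpoint of a path that can be followed.

### 2.2 First-order analysis of the policy change

After the first step, $r_j=1+\eta S_j$ to first order, where
$$S_j=\frac1{BK}\sum_iA_i\,\xi_j(x_i,y_i),\qquad \xi_j(x,y)=\psi_j^\top P\,\psi(x,y).$$
Let $\omega$ list the prompts and responses of the first minibatch. It has finitely many possible values, each of positive probability $q_\theta(\omega)$. Given $\omega$, the variable $S_j$ is a centered Gaussian with variance
$$\sigma_{j,\omega}^2=\frac1{(BK)^2}\sum_i\big(\xi_j(x_i,y_i)-\bar\xi_{j,i}\big)^2, \tag{1}$$
where $\bar\xi_{j,i}$ is the mean of $\xi_j$ over the group containing $i$. We call the numbers $\sigma_{j,\omega}\ge 0$ the *scales* of $j$. Define
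$$F_j(\theta,c)=\mathbb P(S_j>c)=\sum_\omega q_\theta(\omega)\,\bar\Phi(c/\sigma_{j,\omega}),\qquad X_c(\theta)=m\,G\big(\theta,F(\theta,c)\big).$$
Here $\bar\Phi$ is the standard Gaussian tail, a zero scale contributes zero, and $m=\mathbb E\max(A_i,0)>0$.

**Theorem 2.1.** *Fix $\tau>0$ and a closed ball $\mathcal B$ containing $\theta^0$. Let $N$ be the smaller of $\lfloor\tau/\eta\rfloor$ and the first $n$ with $\theta^n\notin\mathcal B$. Uniformly over all rules,*
$$\max_{n\le N}\Big\|\theta^n-\theta^0-\eta\sum_{k<n}\big(X_{c^k_{\rm low}}-X_{c^k_{\rm high}}\big)(\theta^k)\Big\|\longrightarrow0$$
*in probability as $\eta\to0$. For a schedule, $\max_{n\le\tau/\eta}\|\theta^n-\theta(\eta n)\|\to0$ in probability, provided the solution of*
$$\dot\theta=X_{c_{\rm low}(t)}(\theta)-X_{c_{\rm high}(t)}(\theta),\qquad\theta(0)=\theta^0, \tag{2}$$
*exists on $[0,\tau]$.*

Appendix A contains the proof.

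Thus clip-low pays token $j$ the reward $mF_j(\theta,c_{\rm low})$, and clip-high charges it $mF_j(\theta,c_{\rm high})$. In the tabular model, pairing (2) with the entropy gradient gives the random-reward formulas of Park et al., averaged over the first step.

**Remark (Two threshold values).** Exchanging the thresholds reverses the drift, and equal thresholds stop it. If only two values are ever used, the solution of (2) stays on a single curve, and clipping really is a one-dimensional control. The results below use more values.

### 2.3 The rewards that clipping can synthesize

Define
$$\mathcal U(\theta)=\operatorname{span}\{F(\theta,c)-F(\theta,c'):c,c'\in I\}.$$
Call $\theta$ *resolving* if $\mathcal U(\theta)+\mathcal C=\mathbb R^{\mathcal J}$. Call a positive scale of $j$ *private* if it is not a scale of any other pair.

**Lemma 2.2.** *The space $\mathcal U(\theta)$ is spanned by the vectors $\nu^\sigma$, $\sigma>0$, with entries $\nu^\sigma_j=\sum_{\omega:\sigma_{j,\omega}=\sigma}q_\theta(\omega)$. In particular, it does not depend on $I$. Each of the following conditions implies that $\theta$ is resolving.*

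*(a) The largest scales $\max_\omega\sigma_{j,\omega}$, $j\in\mathcal J$, are positive and pairwise distinct.*

*(b) At each state, at least $V-1$ tokens have a private scale.*

**Theorem 2.3.** *Let $\gamma$ be a continuous, piecewise $C^1$ path from $\theta^0$ satisfying $\dot\gamma(t)=G(\gamma(t),u(t))$, where $u$ is bounded and piecewise continuous. If every $\gamma(t)$ is resolving, then $\gamma$ can be followed.*

Both proofs are in Appendix B.

Theorem 2.3 applies to every smooth architecture and preconditioner. Its hypothesis is the remaining difficulty. Scales collide on hypersurfaces, and a long path cannot avoid a hypersurface that separates its endpoints. We must determine which of these collisions are real barriers.

### 2.4 Characterization of the reachable policies

Suppose that $\pi^0=\pi_{\theta^0}$ has no ties between tokens at any state. Let $\mathcal W$ be the set of positive policies with the same strict ranking as $\pi^0$ at every state, and let $\overline{\mathcal W}$ be its closure.

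**Theorem 2.4.** *Consider tabular PG or NPG with $V\ge3$. For Lebesgue-almost every $\pi^0$, the following hold.*

*(i) Every continuous path in $\overline{\mathcal W}$ starting at $\pi^0$ can be followed.*

*(ii) For every $\tau$, uniformly over all rules, the probability that $\pi_{\theta^n}\in\mathcal W$ for all $n\le\tau/\eta$ tends to one as $\eta\to0$.*

*Consequently, the reachable set is exactly $\overline{\mathcal W}$.*

Appendix C contains the proof.

Part (i) gives separate control of every state, although all states share the thresholds. The barrier in (ii) comes from a symmetry: the tabular model cannot distinguish two equally likely tokens at the same state. We next show that this barrier is fragile.

Consider a network with parameters $\theta=(W,\phi)$ and logits $Wh_\phi(s)$, where $h_\phi(s)$ is any smooth function of $\phi$. Both $W$ and $\phi$ are trained. Take $P=P_W\oplus I$, where $P_W$ is a constant positive definite matrix acting on the entries of $W$.

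Let $\Theta$ be the open set of parameters at which any set of at most three states has linearly independent hidden vectors. This condition does not require the width to grow with the number of states.

**Theorem 2.5.** *Let $V\ge5$. For almost every $P_W$, the nonresolving points of $\Theta$ lie in a finite union of smooth submanifolds of codimension two.*

*Fix such a $P_W$ and any smooth token reward $u(\theta)$. For almost every $\theta^0$, every finite segment of the solution of*
$$\dot\theta=G(\theta,u(\theta)),\qquad\theta(0)=\theta^0,$$
*that starts at $\theta^0$ and stays in $\Theta$ can be followed.*

The matrix $P_W$ may be arbitrarily close to the identity. The conclusion concerns the parameters themselves. Random-reward training therefore also reproduces the behavior of the truly trained model on any fixed set of unseen prompts.

For log-linear policies, generic features play the role of the preconditioner.

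**Corollary 2.6.** *Let $V\ge5$ and $P=I$, and let the logits be $M\theta$, where $M\in\mathbb R^{\mathcal J\times D}$ and $D\ge|\mathcal J|$. For almost every $M$ and almost every $\theta^0$, every continuous path of policies starting at $\pi^0$ can be followed.*

Both proofs are in Appendix D.

## 3 Consequences for accuracy and exploration

Throughout this section we work in the setting of Theorem 2.4.

**The best accuracy obtainable from random rewards.** Let $a_1(s),\dots,a_V(s)$ be the initial ranking at $s$, and let $R^\star$ be a true reward. Put $v(x,y)=R^\star(x,y)$ for complete responses. For shorter prefixes define
$$v(s)=\max_{1\le k\le V}\frac1k\sum_{i=1}^k v\big(s\,a_i(s)\big),$$
where $s\,a$ denotes $s$ followed by $a$.

**Corollary 3.1.** *The maximum expected true reward over reachable policies is $\mathbb E_x\,v(x)$.*

*Proof.* A distribution with $p_1\ge\dots\ge p_V$ is a mixture of the uniform distributions on its first $k$ tokens. The weights are $k(p_k-p_{k+1})$, with $p_{V+1}=0$. Each of these uniform distributions respects the ranking. Since $\overline{\mathcal W}$ is a product over states, backward induction proves the claim. ∎

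Thus the best tabular outcome is uniform sampling among the top $k$ tokens, with $k$ chosen separately at each state. By Theorem 2.4(ii), greedy decoding does not change at all. Under Corollary 2.6, by contrast, clipping alone can approach the optimal reward.

**Constant entropy does not protect exploration.** Put $k_s=\lfloor e^{\mathcal H(\pi^0\mid s)}\rfloor+1$, so that $2\le k_s\le V$.

**Corollary 3.2.** *For every $\delta>0$, there is a schedule under which the following hold with probability tending to one. The entropy at every state stays within $\delta$ of its initial value throughout training. At every state $s$, the final policy puts mass at most $\delta$ outside the top $k_s$ tokens.*

*Proof.* At state $s$, multiply the probabilities below rank $k_s$ by $1-t$, for $t\in[0,1]$. Raise all entries to a power $\beta>0$ and normalize. This preserves the weak ranking.

The resulting entropy is continuous in $(t,\beta)$ and strictly decreasing in $\beta$. It tends to zero as $\beta\to\infty$. As $\beta\to0$, its limit is at least $\log k_s>\mathcal H(\pi^0\mid s)$. Hence a unique $\beta_s(t)$ restores the initial entropy. This function is continuous and satisfies $\beta_s(0)=1$. Apply Theorem 2.4(i) to the resulting path. ∎

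At a state with entropy below $\log2$, only two tokens survive. If every correct response to a prompt uses a discarded token, a union bound gives a final pass@$k$ of at most $kT\delta$. The entropy curves give no sign of this loss.

## 4 Conclusion

A clipping schedule can transmit a complete token-level reward. In the tabular model it controls everything except the token ranking, and generic parameter sharing removes that exception. In this model, therefore, randomizing the rewards does not by itself exclude task information from training if the clipping schedule was tuned on the task.

Our results are existence theorems in the small-step limit. We give no bound on the duration of the schedules, which may be enormous when $I$ is narrow or the model is large. The analysis covers two updates per rollout, and it does not cover AdamW or an unpreconditioned general network beyond Theorem 2.3. It would be interesting to determine the shortest schedules, and whether three threshold values already suffice.

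## A First-order dynamics: Proof of Theorem 2.1

The function $\bar\Phi(c/\sqrt v)$, extended by zero for $v\le0$, is $C^\infty$ in $(v,c)$ for $c>0$. By (1), $X_c(\theta)$ is therefore smooth in $(\theta,c)$. Below, $C$ denotes constants independent of $\eta$ and of the rule.

Let $\mathcal F_n$ contain the history before round $n$, including that round's thresholds. Put $\Lambda=\log(1/\eta)$. By a Gaussian tail bound, with probability tending to one all rewards in the first $\tau/\eta$ rounds have absolute value at most $\Lambda$. Call this the good event.

Write $A^\pm=\max(\pm A,0)$. Away from the clipping boundaries, the derivative in $r$ of one term of $\hat J$ is
$$A+A^-\mathbf 1\{r<1-\varepsilon_{\rm low}\}-A^+\mathbf 1\{r>1+\varepsilon_{\rm high}\}.$$
For $n<N$, define the following idealized increment, with $P$ and all scores evaluated at $\theta^n$:
$$\begin{aligned}U_n={}&\frac{P}{BK}\sum_{i\in\text{first}}A_i\psi(x_i,y_i)\\&+\frac{P}{BK}\sum_{i\in\text{second}}\ \sum_{j\text{ along }i}\Big(A_i+A_i^-\mathbf 1\{S_j<-c^n_{\rm low}\}-A_i^+\mathbf 1\{S_j>c^n_{\rm high}\}\Big)\psi_j .\end{aligned}$$
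The second minibatch is independent of $S_j$, and its advantages are independent of its responses. Each response passes through $j$ with probability $\rho_j$. Since $S_j$ and $A_i$ are symmetric,
$$\mathbb E[U_n\mid\mathcal F_n]=(X_{c^n_{\rm low}}-X_{c^n_{\rm high}})(\theta^n),\qquad\mathbb E[\|U_n\|^2\mid\mathcal F_n]\le C .$$
By Doob's inequality, the maximum norm of $\eta\sum_{k<n}(U_k-\mathbb E[U_k\mid\mathcal F_k])$ over $n\le N$ is $O(\sqrt\eta)$ in $L^2$.

It remains to compare $U_n$ with the actual increment. On the good event, the first step has length at most $C\eta\Lambda$. After this step,
$$|r_j-1-\eta S_j|\le C\eta^2\Lambda^2 .$$
Let $E_n$ be the event that some $S_j$ lies within $C\eta\Lambda^2$ of $-c^n_{\rm low}$ or $c^n_{\rm high}$. Outside $E_n$, the actual and idealized clipping indicators agree. Hence, on the good event,
$$\|\theta^{n+1}-\theta^n-\eta U_n\|\le C\eta^2\Lambda^2+C\eta\Lambda\,\mathbf 1_{E_n}.$$

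A centered Gaussian density of any variance is at most $1/|z|$ at $z$, and $I$ is bounded away from zero. Conditioning on $\omega$ gives $\mathbb P(E_n\mid\mathcal F_n)\le C\eta\Lambda^2$ for small $\eta$. The error bounds, summed over $n<N$, thus have expectation at most $C\eta\Lambda^3\to0$. This proves the first assertion.

For the second, choose $\mathcal B$ to contain the unit neighborhood of the solution of (2). A schedule has finitely many jumps, so this solution satisfies the same summed recursion with error $O(\eta)$. The fields $X_c$ are uniformly Lipschitz on $\mathcal B$. The discrete Gronwall inequality gives $\max_{n\le N}\|\theta^n-\theta(\eta n)\|\to0$ in probability. In particular, $N=\lfloor\tau/\eta\rfloor$ with probability tending to one. ∎

## B Synthesizing rewards: Proofs of Lemma 2.2 and Theorem 2.3

*Proof of Lemma 2.2.* We have the finite expansion $F(\theta,c)=\sum_{\sigma>0}\bar\Phi(c/\sigma)\nu^\sigma$. Hence $\mathcal U(\theta)$ lies in the span of the $\nu^\sigma$.

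Conversely, suppose that $\ell\perp\mathcal U(\theta)$. Then $\langle\ell,F(\theta,c)\rangle$ is constant on $I$. Differentiating in $c$ gives
$$\sum_\sigma\langle\ell,\nu^\sigma\rangle\,\sigma^{-1}e^{-c^2/(2\sigma^2)}=0\qquad(c\in I).$$
Distinct exponentials in $c^2$ are linearly independent on every interval. So $\ell$ is orthogonal to every $\nu^\sigma$, and the two spans agree.

Under (a), order the pairs by their largest scales. The vectors $\nu^\sigma$ at these scales form a triangular matrix with positive diagonal.

Under (b), a private scale of $j$ gives a positive multiple of the unit vector $e_j$. At each state, $V-1$ unit vectors and the constant vector span all token rewards. ∎

*Proof of Theorem 2.3.* Fix $c_0\in I$. At each point of $\gamma$, finitely many vectors $F(\theta,c)-F(\theta,c_0)$ span $\mathbb R^{\mathcal J}$ together with $\mathcal C$. By continuity, the same thresholds work nearby. By compactness, one finite list $c_1,\dots,c_k$ works along the whole path.

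A continuous family of surjective matrices has a continuous right inverse. Hence there are bounded, piecewise continuous functions $\lambda_i$ such that
$$u(t)-m\sum_i\lambda_i(t)\big(F(\gamma(t),c_i)-F(\gamma(t),c_0)\big)\in\mathcal C .$$
With $Y_i=X_{c_i}-X_{c_0}$, this gives $\dot\gamma=\sum_i\lambda_i(t)Y_i(\gamma)$.

Choose $\tau>\sup_t\sum_i|\lambda_i(t)|$. Divide $[0,1]$ into $L$ equal blocks, and allot training time $\tau/L$ to each. Let $b_i$ be the integral of $\lambda_i$ over the current block. For each $i$ in turn, spend time $|b_i|$ at
$$(c_{\rm low},c_{\rm high})=\begin{cases}(c_i,c_0),&b_i\ge0,\\(c_0,c_i),&b_i<0.\end{cases}$$
Spend the remaining time at $(c_0,c_0)$.

Work in a ball containing the unit neighborhood of $\gamma$. Over one block, both $\gamma$ and the solution of (2) move by $\sum_ib_iY_i+O(L^{-2})$, with $Y_i$ evaluated at their respective starting points. Their distances at block endpoints therefore satisfy
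$$e_{l+1}\le(1+C/L)e_l+C/L^2,\qquad e_0=0 .$$
Thus they stay within $O(1/L)$ of each other throughout. For large $L$ the solution cannot leave the ball, and the error is below $\delta/2$. Theorem 2.1 finishes the proof. ∎

## C Tabular policies: Proof of Theorem 2.4

We begin with two tools that are also used in Appendix D.

A *split minibatch* uses the same prompt $x$ in every group. Each group contains $\lfloor K/2\rfloor$ copies of a response $y$ and $\lceil K/2\rceil$ copies of a response $y'$. By (1), its scale is
$$\sigma_{j,\omega}=\kappa\,|\xi_j(x,y)-\xi_j(x,y')|,\qquad\kappa^2=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{BK^3}. \tag{3}$$
If all values of $\xi_j$ lie in an interval of length $w$, then every scale of $j$ is at most $\kappa w$. Indeed, (1) is convex in these values, so it is maximized when they are endpoints of the interval, split as evenly as possible.

**Lemma C.1.** *Let $O$ be a convex open set, and let $Z$ be a finite union of smooth submanifolds of codimension at least two. Every continuous path in $\overline O$ starting in $O\setminus Z$ is a uniform limit of polygonal paths in $O\setminus Z$ with the same starting point.*

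*Proof.* Suppose that a vertex $z_0\notin Z$ has been chosen. If the segment from $z_0$ to $z_1$ meets $Z$, then $z_1$ lies in the image of $Z\times[1,\infty)$ under $(z,t)\mapsto z_0+t(z-z_0)$. This image has measure zero, because its domain has smaller dimension than $O$. We may therefore choose successive vertices in $O$, arbitrarily close to the given path, with every segment avoiding $Z$. ∎

### C.1 The scales of a tabular policy

Write $p=\pi(\cdot\mid s)$. If a response does not visit $s$, then $\xi_{s,a}=0$. If it chooses token $b$ at $s$, then
$$\xi_{s,a}=\begin{cases}\mathbf 1\{a=b\}-p_a-p_b+\|p\|^2,&\text{PG},\\ \mathbf 1\{a=b\}/p_a-1,&\text{NPG}.\end{cases}$$
Consequently, each squared scale of $(s,a)$ is a rational function of $p$ alone.

The displayed values have mean zero under $b\sim p$, so zero lies between their extremes. By (3) and the bound following it, the largest scale of $(s,a)$ is $\kappa w_{s,a}$, where
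$$w_{s,a}=1-p_a+\max_{b\ne a}p_b\quad\text{(PG)},\qquad w_{s,a}=1/p_a\quad\text{(NPG)}.$$
In both cases, $p_a<p_{a'}$ implies $w_{s,a}>w_{s,a'}$.

Read token indices cyclically. A split minibatch that chooses $a$ and $a+1$ at $s$ gives $(s,a)$ the positive scale
$$\alpha_{s,a}=\kappa(1-p_a+p_{a+1})\quad\text{(PG)},\qquad\alpha_{s,a}=\kappa/p_a\quad\text{(NPG)}.$$
We need two properties of these scales.

**(A)** For $a'\ne a$ and any $\omega$, the rational function $\alpha_{s,a}^2-\sigma_{(s,a'),\omega}^2$ is not identically zero on the simplex. To see this, take $p_a$ uniquely smallest and $p_{a+1}$ uniquely largest. Then
$$\alpha_{s,a}=\kappa w_{s,a}>\kappa w_{s,a'}\ge\sigma_{(s,a'),\omega}.$$

**(B)** The scale $\alpha_{s,a}$ is an injective function of one linear form, namely $p_{a+1}-p_a$ or $p_a$. For $V\ge3$, these $V$ forms are nonzero and pairwise nonproportional on the tangent space $\{z:\sum_az_a=0\}$.

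### C.2 The nonresolving policies have codimension two

In $\mathcal W$, the largest scales within each state are distinct. By Lemma 2.2(a), a nonresolving policy in $\mathcal W$ must satisfy $w_{s,a}=w_{s',a'}$ for some $s\ne s'$.

On $\mathcal W$, each such equation describes a hyperplane
$$\Pi=\{f(p_s)=f'(p_{s'})\},$$
where $p_s=\pi(\cdot\mid s)$ and $f,f'$ are nonconstant affine functions. For PG this holds because the ranking fixes the maximizer in $w_{s,a}$. For NPG, take reciprocals.

Fix one of these finitely many hyperplanes that meets $\mathcal W$. Project $\Pi\cap\mathcal W$ onto any collection of states that does not contain both $s$ and $s'$. The image is open, because the omitted state can compensate for small changes in the others.

Call a pair $(s_1,b)$ *lost* if $\alpha_{s_1,b}$ agrees, everywhere on $\Pi\cap\mathcal W$, with $\sigma_{(s_2,b'),\omega}$ for some fixed $\omega$ and some other pair $(s_2,b')$. We claim that at most one token is lost at each state. There are three cases.

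1. If $s_2=s_1$, the identity holds on an open subset of one simplex. This contradicts (A).
2. Suppose that $s_2\ne s_1$ and $\{s_1,s_2\}\ne\{s,s'\}$. Then $p_{s_1}$ and $p_{s_2}$ can be varied independently, so $\alpha_{s_1,b}$ is locally constant. This contradicts (B).
3. In the remaining case, we may assume that $s_1=s$ and $s_2=s'$. Vary $p_s$ within a level set of $f$, keeping all other states fixed. Then $\alpha_{s,b}$ stays constant, so its linear form is proportional to the linear part of $f$. By (B), this holds for at most one $b$.

This proves the claim.

For a pair that is not lost, each possible collision of its scale $\alpha$ with a scale of another pair is the zero set of a nonzero rational function on $\Pi$. Outside these finitely many zero sets, at least $V-1$ tokens at every state have a private scale. Lemma 2.2(b) then shows that the policy is resolving.

The zero set of a nonzero polynomial on $\Pi$ is a finite union of smooth submanifolds of smaller dimension than $\Pi$ (Bochnak et al., 1998, Sections 2.8–2.9). Hence the nonresolving policies in $\mathcal W$ lie in a finite union $Z$ of submanifolds of codimension at least two.

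### C.3 Proof of part (i)

There are finitely many rankings, so almost every $\pi^0$ has no ties and lies outside the corresponding set $Z$. By Lemma C.1, it suffices to follow polygonal paths $\pi(t)$ in $\mathcal W\setminus Z$.

Put $z_{s,a}=\frac{d}{dt}\log\pi(a\mid s)$, and let $\bar z_s$ be its arithmetic mean over $a$. Choose
$$u_{s,a}=\frac{z_{s,a}-\bar z_s}{\rho_{s,a}}\quad\text{(PG)},\qquad u_{s,a}=\frac{z_{s,a}}{d(s)}\quad\text{(NPG)}.$$
Substitution shows that $G(\theta,u)_{s,a}$ equals $z_{s,a}-\bar z_s$ for PG and $z_{s,a}$ for NPG. Integrating this velocity from $\theta^0$ gives a parameter path whose policy is $\pi(t)$. Theorem 2.3 applies.

### C.4 Proof of part (ii)

With $p=\pi(\cdot\mid s)$, the PG field is
$$(X_c)_{s,a}=m\,d(s)\,p_a\Big(F_{s,a}-\sum_bp_bF_{s,b}\Big).$$
The NPG field is the same without the factor $p_a$. Both are globally bounded. By Theorem 2.1, the iterates therefore stay in a fixed, sufficiently large ball up to round $\tau/\eta$, with probability tending to one.

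Fix $s,a,b$ such that $\Delta=\theta_{s,a}-\theta_{s,b}$ is initially positive. Whenever $\Delta=0$, exchanging $a$ and $b$ preserves the law of the tokens chosen at $s$. This exchange turns $S_{s,a}$ into $S_{s,b}$, so $F_{s,a}=F_{s,b}$ and $(X_c)_{s,a}=(X_c)_{s,b}$. By smoothness,
$$|(X_c)_{s,a}-(X_c)_{s,b}|\le C|\Delta|$$
on the ball, uniformly in $c\in I$.

Theorem 2.1 now gives
$$\Delta_n=\Delta_0+\eta\sum_{k<n}\beta_k\Delta_k+e_n,\qquad|\beta_k|\le2C,$$
where $\max_n|e_n|\to0$ in probability. Gronwall's inequality yields
$$\Big|\Delta_n-\Delta_0\prod_{k<n}(1+\eta\beta_k)\Big|\le e^{2C\tau}\max_k|e_k| .$$
For small $\eta$, the product is at least $e^{-4C\tau}$. Thus $\Delta_n$ stays positive with probability tending to one. A union bound over $s,a,b$ proves (ii).

By (ii), every reachable policy lies in $\overline{\mathcal W}$. By (i) and convexity, every point of $\overline{\mathcal W}$ is reachable. ∎

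## D Shared parameters: Proofs of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* A hat denotes the $W$-block of a vector. Thus
$$\hat\psi_{s,a}=(e_a-p_s)\,h_\phi(s)^\top,$$
regarded as a vector. We use the following fact on $\Theta$.

**(C)** Suppose that a relation $\sum_j\mu_j\hat\psi_j=0$ involves at most three states. Then at each state its coefficients either all vanish or all have the same strict sign.

Indeed, independence of the hidden vectors gives $\sum_a\mu_{s,a}(e_a-p_s)=0$ at each state. Hence $\mu_{s,\cdot}$ is a multiple of $p_s$.

**Two equations for each nonresolving point.** Fix a state $s_*$ at position $T$, and put
$$g^1=\psi_{s_*,1}-\psi_{s_*,2},\qquad g^2=\psi_{s_*,3}-\psi_{s_*,4}.$$
Apply (3) to responses that differ only in their last token. This shows that every pair $j$ has the two scales $\kappa|\psi_j^\top Pg^i|$, $i=1,2$.

At a nonresolving point, some $j$ has no private scale, by Lemma 2.2(b). For each $i=1,2$, one of the following functions therefore vanishes:
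$$f_i=\psi_j^\top Pg^i,\qquad\text{or}\qquad f_i=\kappa^2(\psi_j^\top Pg^i)^2-\sigma^2_{j_i,\omega_i}\quad(j_i\ne j).$$
We consider the second function only on the open set where $\psi_j^\top Pg^i\ne0$. In the first case, choose any $j_i\ne j$. There are finitely many choices for the map $(f_1,f_2)$.

**The two equations are independent.** We claim that the derivative of $(f_1,f_2)$ with respect to $P_W$ has rank two. Otherwise, some nontrivial combination $\lambda_1f_1+\lambda_2f_2$ has zero derivative. Put
$$J=\{i:\lambda_i\ne0\},\qquad \mathcal L=\operatorname{span}\{\hat\psi_{j_i}:i\in J\}.$$

The scale $\sigma_{j_i,\omega_i}$ depends on $P_W$ only through $P_W\hat\psi_{j_i}$. Let $E$ be a symmetric matrix that vanishes on $\mathcal L$. For $i\in J$, the derivative of $f_i$ in direction $E$ is therefore $\beta_i\hat\psi_j^\top E\hat g^i$, with $\beta_i\ne0$ independent of $E$. It follows that
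$$\hat\psi_j^\top E\hat g=0,\qquad\text{where }\hat g=\sum_{i\in J}\lambda_i\beta_i\hat g^i .$$

Let $z$ and $z'$ be the projections of $\hat\psi_j$ and $\hat g$ onto $\mathcal L^\perp$. Taking $E=zz'^\top+z'z^\top$ gives
$$\|z\|^2\|z'\|^2+\langle z,z'\rangle^2=0 .$$
Hence $\hat\psi_j\in\mathcal L$ or $\hat g\in\mathcal L$.

The first possibility gives a nontrivial relation with at most three terms. This contradicts (C), since $V\ge5$.

For the second, note that $\hat g$ has $|J|$ positive and $|J|$ negative coefficients at $s_*$. Subtracting an element of $\mathcal L$ changes at most $|J|$ coefficients. The resulting relation is still nonzero at $s_*$ and has at most $2|J|\le4$ coefficients of each sign there. It involves at most three states, so it also contradicts (C). The claim follows.

**Avoiding the solutions.** We use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2, Section 3). It states that if zero is a regular value of a smooth map $f(\theta,P_W)$, then it is a regular value of $f(\cdot,P_W)$ for almost every $P_W$. Applied to each choice of $(f_1,f_2)$, it shows that the zero sets in $\Theta$ are submanifolds of codimension two. Their finite union $Z$ contains all nonresolving points of $\Theta$.

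Let $\mathrm{Fl}_t$ be the local flow of $G(\theta,u(\theta))$. The initial points whose trajectories meet $Z$ lie in the image of $(z,t)\mapsto\mathrm{Fl}_{-t}(z)$, $z\in Z$. This is a smooth map on manifolds of dimension $D-1$, so its image has measure zero. From every other initial point, a trajectory that stays in $\Theta$ is resolving throughout. Rescale its time interval to $[0,1]$ and apply Theorem 2.3. ∎

*Proof of Corollary 2.6.* Almost every $M$ has full row rank. The logits $M\theta$ then evolve exactly as a tabular model with constant preconditioner $Q=MM^\top$. That model is the network of Theorem 2.5 with fixed hidden vectors $h(s)=e_s$, so $\Theta$ is the whole space.

The map $M\mapsto MM^\top$ is a submersion at matrices of full row rank. Preimages of null sets are therefore null, and Theorem 2.5 applies for almost every $M$. For almost every $\theta^0$, the initial logits lie outside the exceptional set $Z$.

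Given a path of policies, mix it with a small amount of $\pi^0$ to make it positive. Lift it continuously to logits starting at $M\theta^0$. By Lemma C.1, we can approximate this lift by a polygonal path of resolving logits.

Positive definiteness gives $\mathbb R^{\mathcal J}=Q\mathcal C^\perp\oplus\mathcal C$. Project the polygonal path along $\mathcal C$ onto $M\theta^0+Q\mathcal C^\perp$. This changes neither its policies nor its scales, so it remains resolving. Its velocity on each segment is $Qz$ for some $z\in\mathcal C^\perp$. The token reward $u_j=z_j/\rho_j$ produces this velocity, and Theorem 2.3 applies. ∎

## E Bernoulli rewards

The results also hold for independent Bernoulli$(1/2)$ rewards if the thresholds are slightly randomized. Fix any $b>0$. In each round, multiply both thresholds by $e^\zeta$, with a fresh independent $\zeta\sim\mathcal N(0,b^2)$.

Let $\omega$ now include the rewards, and put $\sigma_{j,\omega}=|S_j|$. Flipping all rewards negates $S_j$, so the clipping probabilities become
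$$F_j(\theta,c)=\frac12\sum_\omega q_\theta(\omega)\,\bar\Phi\big(b^{-1}\log(c/\sigma_{j,\omega})\big).$$
Each tail term is smooth in $S_j$, including at zero. The proofs need three changes.

1. In Appendix A, the bound on $\mathbb P(E_n\mid\mathcal F_n)$ follows because $ce^\zeta$ has a density bounded uniformly in $c\in I$.
2. In Lemma 2.2, differentiate in $\log c$ and remove a common Gaussian factor. The remaining functions are nonzero multiples of $\exp(b^{-2}\log\sigma\,\log c)$, which are again linearly independent.
3. In a split minibatch, give reward one to $y$ and zero to $y'$. Equation (3) and the upper bound following it then hold with $\kappa=\lfloor K/2\rfloor\lceil K/2\rceil/K^2$. Indeed, a group with $k$ rewarded responses contributes $k(K-k)/(BK^2)$ times the difference between the means of $\xi_j$ over its rewarded and unrewarded responses.

For each $\omega$, the squared scale is still a fixed quadratic form in the values of $\xi_j$. The remaining arguments are unchanged.
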